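# Bounding the range and the accuracy of local, self-consistent estimators of extremal coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical extremal coefficient based on the $k$ largest of $n$ observations cannot exceed $n/k$. Boulin, Di Bernardino, Laloë and Toulemonde met this ceiling when clustering climate extremes, and suggested that other estimators may share it. We show that the resulting failure in high dimension follows from two properties, required on every dataset: the estimate for a region uses only the data of that region, and the estimated Sum of Extremal Coefficients (SECO) between two regions respects its natural bounds and does not decrease when a region is enlarged. Suppose such an estimator has root mean squared error at most $\varepsilon$ on independent samples from bivariate extreme value laws. For $d$ independent variables, whose true coefficient is $d$, its mean is then at most $Cd\{(n\varepsilon^2/d)^{1/4}+\varepsilon\ln n\}$, even with known margins. Hence, for $(\ln n)^2\ll k\le n^{2/3}$, the critical dimension $n/k$ is optimal in this class at accuracy $k^{-1/2}$. A sharper bound holds for rank rules that are valid in every dimension. We also prove that pairwise estimates which always obey the triangle inequality have worst-case error at least $n^{-1/3}/10$. The empirical estimator attains this order, while unconstrained estimators attain $n^{-1/2}$.

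**Keywords:** Extremal coefficient, Extremes, High dimensional models, Lower bounds, Submodularity.

## Introduction

Gridded climate data often contain more variables than observations. To divide such a grid into regions whose extremes are nearly independent, one has to estimate the extremal coefficients of large groups of variables. The coefficient of a group is its effective number of asymptotically independent components. The SECO of several groups is the sum of their coefficients minus the coefficient of their union.

**Considered problem.** Boulin et al. (2023) use the SECO to cluster $10556$ European pixels from $6655$ days of precipitation and wind speed. Their Appendix C shows that the empirical coefficient is at most $n/k$, and gives a similar bound for the madogram estimator. A large vector of independent variables therefore looks strongly dependent. They remark that lowering $k$ widens the range at the expense of variance, and that other rank-based estimators may be affected too. Their proofs rely on the formulas of these two estimators. We ask how far any other formula could improve the trade-off.

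**Related literature.** Schlather and Tawn (2002) characterised the possible sets of extremal coefficients. Schlather and Tawn (2003) called such sets self-consistent and constructed estimators that impose the constraints. Fils-Villetard, Guillou and Segers (2008) and Gudendorf and Segers (2012) obtain valid dependence functions by projection. After a projection, the estimate for a pair may depend on the other variables. For the metric properties of pairwise coefficients, see Janßen, Neblung and Stoev (2023).

The empirical estimator is analysed by Einmahl, Krajina and Segers (2012) in fixed dimension and by Bücher et al. (2026) in growing dimension. Drees and Huang (1998) proved that its rate is optimal over domain-of-attraction models, where the data may depart from the extreme value limit. Here accuracy is required only at exact bivariate extreme value laws, and the lower bounds come from the constraints on the estimator. We know of no earlier lower bound of this kind for extremal coefficients.

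**Proposed methodology.** An estimator that is accurate for pairs and has a monotone SECO must regard a variable built from two others as nearly redundant. It must still do so after a statistically undetectable perturbation. By chaining such operations, we pass from one set of independent variables to a completely new one, which the estimator must then regard as nearly redundant too.

Several ingredients are borrowed. Perturbing a law on a small tail region is in the spirit of Drees and Huang (1998). One coupling follows the bit-fixing routes of Valiant (1982), and another is the bivariate exponential law of Downton (1970). The argument for rank rules is inspired by the theorem of Friedgut, Kalai and Naor (2002) on nearly linear Boolean functions. All the estimates we need are proved below.

**Structure of the paper.** Section 1 defines the class of estimators. Section 2 states the results, and Section 3 discusses their limits. The proofs are in Appendices A to D.

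## 1. A class of estimators for extremal coefficients

### 1.1 Local estimators and their accuracy

We observe $n\ge2$ independent copies of $(Z^{(1)},\dots,Z^{(d)})$, with continuous margins $F^{(j)}$. Knowledge of the margins only strengthens a lower bound, so we give the estimator the unit exponential variables $X_i^{(j)}=-\ln F^{(j)}(Z_i^{(j)})$. The vector $(X^{(j)}_1,\dots,X^{(j)}_n)$ is the $j$th *column*.

On this scale, a bivariate extreme value law has survival function $e^{-L(s,t)}$, where $L$ is a stable tail dependence function. Its extremal coefficient is $L(1,1)\in[1,2]$. We write $[d]=\{1,\dots,d\}$, and $C$ denotes an absolute constant whose value may change.

**Definition 1 (Local estimator).** A local estimator is a family of statistics $\hat\theta(A)$, $A\subset[d]$, such that $\hat\theta(A)$ depends only on the columns in $A$, with $\hat\theta(\emptyset)=0$ and $\hat\theta(\{j\})=1$. Its *pairwise error* is
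$$
\varepsilon(\hat\theta)=\max_{a\ne b}\ \sup_P\ \Big(\mathbb E_P\big[(\hat\theta(\{a,b\})-\theta_P)^2\big]\Big)^{1/2},
$$
where $P$ ranges over bivariate extreme value laws and $\theta_P$ is the extremal coefficient of $P$.

The formula for $\hat\theta(A)$ may depend in any way on $A$, $n$ and $d$. In particular, it may use the positions of the pixels.

### 1.2 Three levels of self-consistency

For disjoint $A$ and $B$, put $\widehat{\mathrm{SECO}}(A,B)=\hat\theta(A)+\hat\theta(B)-\hat\theta(A\cup B)$. Each of the following conditions is required for every dataset.

**Condition $\mathcal A$.** For disjoint $A,B$, we have $0\le\widehat{\mathrm{SECO}}(A,B)\le\min\{\hat\theta(A),\hat\theta(B)\}$.

**Condition $\mathcal B$.** Condition $\mathcal A$ holds, and $\widehat{\mathrm{SECO}}(A,B)\le\widehat{\mathrm{SECO}}(A',B)$ whenever $A\subset A'$ and $A'\cap B=\emptyset$.

**Condition $\mathcal C$.** There are a measure $\mu$ and sets $E_1,\dots,E_d$, depending on the data, such that $\hat\theta(A)=\mu(\bigcup_{j\in A}E_j)$ for all $A$.

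Condition $\mathcal A$ is inequality (10) of Boulin et al. (2023). Condition $\mathcal B$ says that $\hat\theta$ is non-decreasing and submodular. By Schlather and Tawn (2002), Condition $\mathcal C$ says that the estimates are the extremal coefficients of some extreme value law; we then call the estimator *valid*. Clearly $\mathcal C\Rightarrow\mathcal B\Rightarrow\mathcal A$.

Let $E_j$ be the set of the $k$ most extreme days of variable $j$, with ties broken by date. The empirical estimator $\hat\theta_k(A)=k^{-1}|\bigcup_{j\in A}E_j|$ is local and valid. We write $\mathbb E_0$ and $\mathbb P_0$ when all $d$ variables are independent. The following elementary facts are our benchmark.

**Proposition 1.** If $1\le k\le n^{2/3}$, then
$$
\varepsilon(\hat\theta_k)\le\frac5{\sqrt k},\qquad \mathbb E_0\,\hat\theta_k([d])=\frac nk\Big\{1-\Big(1-\frac kn\Big)^d\Big\}.
$$

Thus $\mathbb E_0\hat\theta_k([d])/d$ tends to the correct value $1$ when $d\ll n/k$, and to $0$ when $d\gg n/k$.

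## 2. Limits on the range and the accuracy

### 2.1 Incompleteness in high dimension

**Theorem 1.** Let $d\ge3$, and let $\hat\theta$ be a local estimator satisfying Condition $\mathcal B$, with pairwise error $\varepsilon$. Then
$$
\frac{\mathbb E_0\,\hat\theta([d])}{d}\le C\left\{\Big(\frac{n\varepsilon^2}{d}\Big)^{1/4}+\varepsilon\ln n\right\}.
$$

Suppose that $\varepsilon=O(k^{-1/2})$ with $(\ln n)^2\ll k\le n^{2/3}$. Then $\hat\theta([d])/d\to0$ in probability as soon as $d\gg n/k$. The estimated SECO of the $d$ variables is $d-\hat\theta([d])$. It is therefore asymptotically as large as possible, although the true SECO is zero. By Proposition 1, the threshold $n/k$ is sharp.

The same conclusion holds for independent pixels carrying a fixed number of variables each. It suffices to apply the theorem to each climate variable and use subadditivity.

### 2.2 The exact trade-off for valid rank rules

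A *rank rule* computes $\hat\theta(A)$ from the set of distinct rank vectors of the columns in $A$, by the same function for all $A$ and $d$. We call it valid if Condition $\mathcal C$ holds in every dimension. The estimators $\hat\theta_k$ and their convex combinations are examples.

**Theorem 2.** Every valid rank rule with pairwise error at most $\varepsilon$ satisfies
$$
\frac{\mathbb E_0\,\hat\theta([d])}{d}\le C\min\Big\{1,\ \varepsilon\sqrt{1+n/d}\Big\}.
$$
Conversely, if $15n^{-1/3}\le\varepsilon\le1$ and $d\le n!$, some valid rank rule with pairwise error at most $\varepsilon$ attains this bound up to an absolute constant.

In particular, every valid rank rule whose pairwise error tends to zero, however slowly, has $\hat\theta([d])/d\to0$ in probability under independence when $d\ge n$. For this class, the suggestion of Boulin et al. (2023) is correct.

### 2.3 The price of the triangle inequality

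For univariate pixels, the dissimilarity used for clustering is $\hat D(a,b)=\hat\theta(\{a,b\})-1$. Its population version obeys the triangle inequality, and Condition $\mathcal B$ forces $\hat D$ to do so. This constraint already has a cost with three variables.

**Theorem 3.** Let $d\ge3$. If a local estimator satisfies $\hat D(1,3)\le\hat D(1,2)+\hat D(2,3)$ for every dataset, then
$$
\varepsilon(\hat\theta)\ge\tfrac1{10}\,n^{-1/3}.
$$

The empirical estimator with $k=\lfloor n^{2/3}\rfloor$ attains this order. It is thus rate-optimal in this class even for exactly max-stable data, where every observation is informative.

### 2.4 Estimators outside the class

With known margins, the limits above do not come from a lack of information. For max-stable data, $\min_{j\in A}X_i^{(j)}$ is exponential with rate $\theta(A)$. The reciprocal of its sample mean (Pickands 1981) has relative error of order $n^{-1/2}$ in every dimension.

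Moreover, Theorem 1 fails if Condition $\mathcal B$ is weakened to $\mathcal A$, or if locality is dropped.

**Proposition 2.** Let $1\le k\le n^{2/3}$. There is a local rank-based estimator $\tilde\theta$ satisfying Condition $\mathcal A$ such that
$$
\varepsilon(\tilde\theta)\le\frac{11}{\sqrt k},\qquad \mathbb P_0\{\tilde\theta([d])=d\}\ge1-d^2e^{-4\sqrt k}.
$$
The same bounds hold for a valid rank-based estimator that is not required to be local.

## 3. Conclusion and perspectives

Within the class considered here, the loss of range observed by Boulin et al. (2023) cannot be repaired by a better formula. For $(\ln n)^2\ll k\le n^{2/3}$, an estimator with pairwise error $O(k^{-1/2})$ can recover independence far beyond dimension $n/k$ only by giving up locality or Condition $\mathcal B$. The lower bounds also apply to procedures designed for stationary series, since independent observations are a special case.

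The results concern estimated values, and do not exclude tests of independence with simulated critical values. Their constants are too crude for a numerical statement about the European dataset. We do not know whether the bound of Theorem 2 holds under the weaker assumptions of Theorem 1.

## Appendix A. The empirical estimator and two basic tools

*Proof of Proposition 1.* Put $t=k/n$ and $G_j=\{i:F^{(j)}(Z_i^{(j)})>1-t\}$. The sets $E_j$ and $G_j$ are nested. Their symmetric difference thus has size $\big||G_j|-k\big|$, whose $L^2$ norm is at most $\sqrt k$.

For a pair with coefficient $\theta$, the count $|G_a\cup G_b|$ is binomial with parameters $n$ and $1-(1-t)^\theta$, so its variance is at most $2k$. The function $\theta\mapsto(1-t)^\theta-1+\theta t$ is non-negative and convex on $[1,2]$, with end values $0$ and $t^2$. Hence
$$\varepsilon(\hat\theta_k)\le(2+\sqrt2)/\sqrt k+k/n\le5/\sqrt k.$$
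Under independence, the $E_j$ are independent uniform $k$-subsets of $[n]$, which gives the mean. ∎

*Proof of Proposition 2.* Call a set of variables *separated* if $|E_a\cap E_b|\le6\sqrt k$ for each of its pairs. Let $N(A)$ be the largest size of a separated subset of $A$, and set $\tilde\theta=\max(\hat\theta_k,N)$. Both functions are non-decreasing and subadditive, hence so is their maximum. This is Condition $\mathcal A$. On pairs, $0\le\tilde\theta-\hat\theta_k\le6/\sqrt k$.

With $l=\lceil6\sqrt k\rceil$, and since $k^2/n\le\sqrt k$,
$$
\mathbb P_0\{|E_a\cap E_b|\ge l\}\le\binom kl\Big(\frac kn\Big)^l\le\Big(\frac e6\Big)^l\le e^{-4\sqrt k}.
$$
A union bound shows that $[d]$ is separated with the stated probability. For the last claim, return $A\mapsto|A|$ if $[d]$ is separated, and $\hat\theta_k$ otherwise. ∎

**The Marshall–Olkin law.** Let $m$ be the unit exponential law. For $0<\rho<1$, let $P_\rho$ be the law of $(\xi\wedge\xi_1,\xi\wedge\xi_2)$, where $\xi,\xi_1,\xi_2$ are independent exponentials of rates $\rho,1-\rho,1-\rho$ (Marshall and Olkin 1967). It is an extreme value law with coefficient $2-\rho$. The density of $P_{1/2}$ at $s<t$ is $\frac12e^{-s/2-t}$, so by symmetry
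$$
P_{1/2}\ge\tfrac12\,m\otimes m.\tag{1}
$$

**Change of measure.** Let $P$ be a bivariate extreme value law. Say that $Q$ is *$c$-close* to $P$ if $Q\ll P$ and $\int(dQ/dP)^2dP\le1+c/n$. For any estimator with pairwise error at most $\varepsilon$, the Cauchy–Schwarz inequality on the $n$-fold product gives
$$
\mathbb E_Q|\hat\theta(\{a,b\})-\theta_P|\le e^{c/2}\varepsilon.\tag{2}
$$

## Appendix B. Incompleteness under a monotone SECO

This appendix proves Theorem 1. We use Theorem 3, whose proof is independent, in the form $\varepsilon\ge n^{-1/3}/10$. It gives $n\varepsilon^2\ge1/100$, which settles the case $d\le8$. Assume $d>8$.

We first remove the labels. For a list of $j\le d$ columns, define $T(x_1,\dots,x_j)$ by placing them in $j$ distinct, uniformly chosen positions and averaging the resulting estimate. Locality makes this well defined. The restriction of a uniform injection is uniform, so $T$ satisfies Condition $\mathcal B$ on the sublists of any list of at most $d$ columns. Its pairwise error is at most $\varepsilon$ by Minkowski's inequality.

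Write $T(B\mid A)=T(A,B)-T(A)$, where commas join lists. By Condition $\mathcal B$, this quantity is non-negative, non-increasing in $A$ and subadditive in $B$. Also,
$$
T(B\mid A,G)\le T(D\mid A,G)+T(B\mid D,G),\tag{3}
$$
because the left side is at most $T(B,D\mid A,G)=T(D\mid A,G)+T(B\mid A,D,G)$.

A column is *standard* if its law is $m^{\otimes n}$. A pair of columns is a *sample* from a bivariate law if its $n$ rows are independent with that law. The next four lemmas involve at most five columns at a time.

**Lemma 1.** Let $x,x'$ be independent standard columns. If $(y,x)$ and $(y,x')$ are samples from laws that are $c$-close to $P_{1/2}$, then $\mathbb E\,T(y\mid x,x')\le(1+2e^{c/2})\varepsilon$.

*Proof.* From $T(x'\mid x,y)\le T(x'\mid y)$ we get
$$
T(y\mid x,x')\le T(y,x)+T(y,x')-T(x,x')-1.
$$
Now use (2) and $\frac32+\frac32-2-1=0$. ∎

The next lemma shows that changing about $j\ge1$ entries of a column costs only $O(\varepsilon\sqrt j)$.

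**Lemma 2.** Let $(u,v)$ be a sample from a pair $(U,V)$ of unit exponentials with $\mathbb P(U\ne V)\le p$, where $p>0$. Let $z$ be an independent standard column. Then
$$\mathbb E\,T(v\mid u,z)\le C\varepsilon(1+\sqrt{np}).$$

*Proof.* All auxiliary randomness is independent of $z$ and across rows.

*Step 1: an explicit intermediate law.* Put $\eta(s)=\mathbb P(U\ne V\mid U=s)$. Since the margins agree, also $\eta(s)=\mathbb P(U\ne V\mid V=s)$. Take an independent copy $(U^*,V^*)$. Set $W=U$ if both $U=V$ and $U^*=V^*$, and $W=U^*$ otherwise. Then $(U,W)$ and $(V,W)$ both have the symmetric law
$$
J_\kappa(ds,dt)=\{1-g(s)\}\,m(ds)\,\delta_s(dt)+\kappa(s,t)\,m(ds)\,m(dt),\qquad g(s)=\int\kappa(s,t)\,m(dt),
$$
with $\kappa(s,t)=1-(1-\eta(s))(1-\eta(t))$. Since $0\le\kappa\le1$, its norm in $L^2(m\otimes m)$ satisfies $\|\kappa\|^2\le2p$.

*Step 2: small steps.* Let $N=\lceil\sqrt{np}\rceil$. Pass from $u$ to $w$ in $N$ steps, switching each row at an independent uniform time in $[N]$. Do the same from $w$ to $v$. Consecutive columns form a sample from $J_{\kappa/N}$, and $\|\kappa/N\|^2\le2/n$. By (3), it remains to prove that $\mathbb E\,T(x'\mid x,z)\le C\varepsilon$ whenever $(x,x')$ is a sample from a law $J_\kappa$ with $\|\kappa\|^2\le2/n$.

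*Step 3: one step.* Write $x=\xi_1\wedge\xi_2$ and $z=\xi_3\wedge\xi_4$ entrywise, where the four columns $\xi_l$ have independent exponential entries of rate $1/2$. Generate $x'$ from $x$ with the transition kernel of $J_\kappa$. Put $y=\xi_1\wedge\xi_3$ and $y'=\xi_2\wedge\xi_4$. Then
$$
T(x'\mid x,z)\le T(y\mid x,z)+T(y'\mid x,z)+T(x'\mid y,y').
$$
By Lemma 1 with $c=0$, each of the first two terms has mean at most $3\varepsilon$.

The columns $y,y'$ are independent and standard. Both $(x',y)$ and $(x',y')$ are samples from
$$
Q(ds,dt)=\{1-g(s)\}P_{1/2}(ds,dt)+h(s,t)\,m(ds)\,m(dt),
$$
where $h(s,t)=\mathbb E[\kappa(X,s)\mid Y=t]$ for $(X,Y)\sim P_{1/2}$. By (1), $\varphi=d(m\otimes m)/dP_{1/2}$ exists and is at most $2$. We have $dQ/dP_{1/2}-1=h\varphi-g$, with $g,h\ge0$. Jensen's inequality therefore gives
$$
\int\Big(\frac{dQ}{dP_{1/2}}-1\Big)^2dP_{1/2}\le\|g\|^2+2\|h\|^2\le3\|\kappa\|^2\le\frac6n.
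$$
Lemma 1 with $c=6$ bounds the third term. ∎

We next show that every entry may be moved slightly. For $r\ge1$, put $\psi(s)=s+r\ln s$. A *grid* is a partition of $(0,\infty)$ into the cells $\psi^{-1}([a+\frac{2l}3,a+\frac{2(l+1)}3))$, $l\in\mathbb Z$, for some offset $a$.

**Lemma 3.** Let $(u,v)$ be a sample from a pair $(U,V)$ of unit exponentials that lie almost surely in the same cell of a grid. Then $\mathbb E\,T(v\mid u)\le4(\varepsilon+1/r)$.

*Proof.* Let $I$ be the common cell. Insert between $U$ and $V$ a fresh draw from $m(\cdot\mid I)$. By (3), it suffices to prove the bound $2(\varepsilon+1/r)$ when $U$ and $V$ are independent given $I$.

Consider the logistic law, for which $L(s,t)=(s^r+t^r)^{1/r}$. Its coefficient is $2^{1/r}\le1+1/r$, and its conditional density is
$$
p(t\mid s)=e^{s-L}(st)^{r-1}L^{1-2r}(L+r-1).
$$
With $L_s=(s/L)^{r-1}\in[0,1]$, we have
$$
\partial_s\ln p(t\mid s)=1-L_s+\frac{r-1}s-L_s\Big(\frac{2r-1}L-\frac1{L+r-1}\Big).
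$$
The last bracket lies in $[0,(2r-1)/s]$. Thus $|\partial_s\ln p|\le1+r/s=\psi'(s)$. Let $\bar p_I(t)$ be the average of $p(t\mid s)$ under $m(\cdot\mid I)$. Since $e^{2/3}<2$, we get $p(t\mid s)\ge\frac12\bar p_I(t)$ for $s\in I$.

Consequently $p(t\mid U)+p(t\mid V)-\bar p_I(t)$ is a probability density. Draw $Y$ from it. Averaging over $V$ shows that $(U,Y)$ is logistic, and by symmetry so is $(V,Y)$. By (3),
$$T(v\mid u)\le T(u,y)+T(y,v)-2,$$
and the right side has mean at most $2(1/r+\varepsilon)$. ∎

**Lemma 4.** Let $(\Gamma_l)$ and $(\Gamma'_l)$ be the arrival times of independent Poisson processes of rate $q\ge2$. Let $M$ be an independent geometric variable on $\{1,2,\dots\}$ with mean $q$. If $(u,v)$ is a sample from $(U,V)=(\Gamma_M,\Gamma'_M)$ and $z$ is an independent standard column, then
$$
\mathbb E\,T(v\mid u,z)\le C\{\varepsilon+(n\varepsilon^2/q)^{1/4}\}.
$$

*Proof.* Set $r=(q/(n\varepsilon^2))^{1/4}$. The left side is at most $1$, so we may assume $r\ge1$.

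The pair $(U,V)$ is exchangeable, has unit exponential margins, and satisfies $\mathbb E(U-V)^2=2/q$. For $a>0$, Chernoff's bound with parameter $q(1-e^{-a})/2$ gives $\mathbb P(\Gamma_l\ge e^a\Gamma'_l)\le\cosh(a/2)^{-2l}$. Since $\mathbb P(M=l)\le1/q$,
$$
\mathbb P\{|\ln(U/V)|\ge a\}\le\frac{2}{q\sinh^2(a/2)}\le\frac8{qa^2}.
$$
Take $a=1/(6r)$, and apply Chebyshev's inequality to $|U-V|\ge1/6$. This yields
$$
\mathbb P\{|\psi(U)-\psi(V)|\ge1/3\}\le360r^2/q.\tag{4}
$$

Let $G_1$ and $G_2$ be the events that $U,V$ share a cell in the grids with offsets $0$ and $1/3$. Outside the event in (4), at least one of them occurs. Put $W_1=V$ on $G_1$ and $W_1=U$ elsewhere. Put $W_2=V$ on $G_1\cup G_2$ and $W_2=U$ elsewhere. These events are symmetric in $(U,V)$, so exchangeability makes $W_1$ and $W_2$ unit exponential.

Lemma 3 applies to $(U,W_1)$ with the first grid and to $(W_1,W_2)$ with the second. Lemma 2 applies to $(W_2,V)$ with $p=360r^2/q$. By (3), the total is at most $C(\varepsilon+1/r+\varepsilon r\sqrt{n/q})=C(\varepsilon+2/r)$. ∎

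*Proof of Theorem 1.* Let $f(j)$ be the mean of $T$ on $j$ independent standard columns, so that $f(d)=\mathbb E_0\hat\theta([d])$. By Condition $\mathcal B$, the increments $\Delta_j=f(j+1)-f(j)$ lie in $[0,1]$ and are non-increasing.

Fix $q=2^H$ with $2\le q\le d/4$. Independently for each row, take two independent Poisson processes $(\Gamma_l),(\Gamma'_l)$ of rate $q$, and independent uniform labels $a_l,b_l\in\{0,1\}^H$. For $0\le h\le H$, the *address* of $l$ at level $h$ consists of the first $h$ digits of $b_l$ followed by the last $H-h$ digits of $a_l$. For $w\in\{0,1\}^H$, define columns row by row:

- $x^h_w$ is the first $\Gamma_l$ whose address at level $h$ is $w$;
- $y_w$ is the first $\Gamma'_l$ with $b_l=w$.

By Poisson thinning, each of the lists $\mathbf x^h=(x^h_w)_w$ and $\mathbf y=(y_w)_w$ consists of $q$ independent standard columns. The list $\mathbf x^0$ depends only on $(\Gamma_l,a_l)_l$, and $\mathbf y$ only on $(\Gamma'_l,b_l)_l$. These two lists are therefore independent.

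Fix $h\ge1$ and $w$. Let $w^0,w^1$ be $w$ with its $h$th digit set to $0$ and to $1$. The points with address $w^0$ or $w^1$ at level $h-1$ split, according to the $h$th digits of $a_l$ and $b_l$, into four independent processes of rate $1/2$. The column $x_w^h$ shares one of them with $x^{h-1}_{w^0}$ and another with $x^{h-1}_{w^1}$. Lemma 1 applies with $c=0$, and summing over $w$ gives
$$\mathbb E\,T(\mathbf x^h\mid\mathbf x^{h-1})\le3q\varepsilon.$$

Each pair $(x^H_w,y_w)$ is a sample from the law in Lemma 4. With $z$ a further independent standard column, (3) gives
$$
f(2q+1)-f(q+1)=\mathbb E\,T(\mathbf y\mid\mathbf x^0,z)\le\sum_{h=1}^H\mathbb E\,T(\mathbf x^h\mid\mathbf x^{h-1})+\sum_w\mathbb E\,T(y_w\mid x^H_w,z).
$$
No step uses more than $3q+1\le d$ columns. The left side is at least $q\Delta_{2q}$, so
$$\Delta_{2q}\le C\{\varepsilon\ln q+(n\varepsilon^2/q)^{1/4}\}.$$

For $8\le j<d$, choose $q$ with $j/8<q\le j/4$. Monotonicity of the increments gives
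$$\Delta_j\le C\{\varepsilon\ln j+(n\varepsilon^2/j)^{1/4}\}.$$
If $j>n^3$, we use instead $\Delta_j\le\Delta_{n^3}\le C\{\varepsilon\ln n+\sqrt{\varepsilon/n}\}$, which is at most $C\varepsilon\ln n$ because $1/n\le10\varepsilon$. Summing over $j<d$,
$$
f(d)\le8+Cd\{\varepsilon\ln n+(n\varepsilon^2/d)^{1/4}\}.
$$
The constant $8$ is absorbed because $n\varepsilon^2\ge1/100$. ∎

## Appendix C. The range of valid rank rules

Let $E$ be a set of rank vectors, and let $\phi(x)$ indicate that the standard column $x$ has its rank vector in $E$. Put $\alpha=\mathbb E\phi$. With the uniform variables $U_i=e^{-x_i}$, define
$$
h_i(u)=\mathbb E[\phi\mid U_i=u],\qquad \phi_1=\alpha+\sum_{i=1}^n\{h_i(U_i)-\alpha\},\qquad \omega=\mathbb E(\phi-\phi_1)^2.
$$
By orthogonality,
$$
\alpha(1-\alpha)=\omega+\sum_i\operatorname{Var}h_i(U_i).\tag{5}
$$
The next lemma says that a rare event defined by ranks cannot be too close to an additive function of the observations.

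**Lemma 5.** If $\alpha\le1/16$, then $\alpha\le C\omega\sqrt{1+n\alpha}$.

*Proof.* We may assume $\omega\le1/(4\pi^2)$. For independent uniform $U,U'$, put $s_i=\mathbb E\sin^2(\pi\{h_i(U)-h_i(U')\})$. Since $\phi$ is integer-valued,
$$
\prod_i(1-2s_i)^{1/2}=\big|\mathbb Ee^{2\pi\mathrm i\phi_1}\big|\ge\mathbb E\cos\{2\pi(\phi_1-\phi)\}\ge1-2\pi^2\omega\ge e^{-4\pi^2\omega}.
$$
Hence $\sum_is_i\le4\pi^2\omega$.

Fix $i$ and write $h=h_i$. Let $p$ and $p'$ be the Lebesgue measures of $\{h>3/4\}$ and $\{1/4\le h\le3/4\}$. By Markov's inequality, $p\le4\alpha/3$, the set $\{h\ge1/4\}$ has measure at most $1/4$, and $\{h\le1/8\}$ has measure at least $1/2$. Considering the event $\{1/4\le h(U)\le3/4,\ h(U')\le1/8\}$ gives $p'\le Cs_i$. Since $t^2\le C\sin^2(\pi t)$ for $|t|\le3/4$, we also have
$$
\operatorname{Var}h(U)\le Cs_i+p.\tag{6}
$$

Ranks are independent of order statistics. Thus $h(u)=\mathbb E\,b(N_u)$, where $N_u$ is binomial with parameters $n-1$ and $u$, and $b(l)\in[0,1]$ is the probability of $E$ given that $U_i$ has rank $l+1$. Therefore
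$$
|h'(u)|=\frac{|\operatorname{Cov}(b(N_u),N_u)|}{u(1-u)}\le\sqrt{\frac n{u(1-u)}}.
$$

If $p>0$, there is $u_0\in[p/3,1-p/3]$ with $h(u_0)>3/4$. There is also $u_1\in[1/3,2/3]$ with $h(u_1)<1/4$. Between them, $h$ crosses $[1/4,3/4]$ with slope at most $C\sqrt{n/p}$. So $\sqrt{p/n}\le Cp'$, and
$$p\le C\sqrt{np}\,p'\le C\sqrt{n\alpha}\,s_i.$$
Insert this in (6), sum over $i$, and use (5). ∎

*Proof of Theorem 2.* Apply Condition $\mathcal C$ to a dataset containing all $n!$ rank vectors, and split the measure over the cells of the Venn diagram. This gives deterministic weights $\nu_E\ge0$, indexed by non-empty sets of rank vectors, such that on every dataset
$$
\hat\theta(A)=\sum_E\nu_E\max_{j\in A}\phi_E(X^{(j)}).
$$
Singletons give $\sum\nu_E\alpha_E=1$. On a pair of columns, $2-\hat\theta=\sum\nu_E\phi_E(x)\phi_E(y)$. Accuracy at independence thus gives $\sum\nu_E\alpha_E^2\le\varepsilon$.

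Let $K$ be the conditional expectation operator of $P_{1/2}$, which is self-adjoint on $L^2(m)$. For centred $g$, and independent exponentials $\xi,\xi'$ of rate $1/2$,
$$
0\le\langle g,Kg\rangle=\operatorname{Var}\mathbb E[g(\xi\wedge\xi')\mid\xi]\le\tfrac12\|g\|^2,
$$
since the projections on $\xi$ and on $\xi'$ are orthogonal and have equal norms. So $K^{\otimes n}$ has norm at most $2^{-l}$ on the components of order $l$ in the Hoeffding decomposition. For a sample from $P_{1/2}$ it follows that
$$
\mathbb E\,\phi(x)\phi(y)\le\alpha^2+\tfrac12\{\alpha(1-\alpha)-\omega\}+\tfrac14\omega=\tfrac12(\alpha+\alpha^2)-\tfrac14\omega.
$$
The weighted sum of the left sides is at least $1/2-\varepsilon$. Hence $\sum\nu_E\omega_E\le6\varepsilon$.

Under independence,
$$
\frac{\mathbb E_0\hat\theta([d])}d=\frac1d\sum_E\nu_E\{1-(1-\alpha_E)^d\}\le\sum_E\nu_E\alpha_E\min\Big\{1,\frac1{d\alpha_E}\Big\}.
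$$
This is at most $1$. The terms with $\alpha_E>1/16$ contribute at most $16\varepsilon$. For the others, use Lemma 5 and
$$\sqrt{1+n\alpha}\,\min\{1,(d\alpha)^{-1}\}\le\sqrt{1+n/d}.$$
They contribute at most $C\varepsilon\sqrt{1+n/d}$, which proves the upper bound.

For the converse, put $k_0=\lfloor n^{2/3}\rfloor$. Then $\varepsilon(\hat\theta_{k_0})\le5/\sqrt{k_0}\le\varepsilon/2$.

If $d\le n$, take $k=\min\{\lceil n/d\rceil,k_0\}$ and $w=\min\{1,\varepsilon\sqrt k/10\}$. The valid rank rule $w\hat\theta_k+(1-w)\hat\theta_{k_0}$ has pairwise error at most $\varepsilon$. Since $kd\le2n$, its mean under independence is at least $wd(1-e^{-2})/2$. Moreover $w\ge\min\{1,\varepsilon\sqrt{n/d}/10\}$, because $w=1$ when $k=k_0$.

If $n<d\le n!$, consider the number of distinct rank vectors. It is a valid rank rule with pairwise error at most $1$ and mean at least $(1-e^{-1})d$ under independence. Give it weight $\varepsilon/2$, and give the remaining weight to $\hat\theta_{k_0}$. ∎

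## Appendix D. Three variables with incompatible pairwise estimates

*Proof of Theorem 3.* Put $\delta=n^{-1/3}/5$, $\rho=1/2+\delta$ and $\tau=8\delta$. We construct three variables such that the pair $(1,3)$ is independent, while the pairs $(1,2)$ and $(2,3)$ are both close to $P_\rho$.

Let $\lambda(t)=1/2+\delta\mathbf 1_{\{t>\tau\}}$ and $\Lambda(t)=\int_0^t\lambda$. Define
$$
\gamma(t)=\frac12+\frac{\delta\,\mathbf 1_{\{t>\tau\}}}{1-e^{-\Lambda(t)}},\qquad t>0.
$$
For $t>\tau$ we have $1-e^{-\Lambda(t)}\ge1-e^{-4\delta}\ge2\delta$. Thus $1/2\le\gamma\le1$.

The variables are the lifetimes of three components in the following Markov process.

- While all three are alive, each of the sets $\{1\},\{3\},\{1,2\},\{2,3\}$ fails at rate $1/2$.
- When the survivors are $\{1,2\}$ or $\{2,3\}$, both fail together at rate $\gamma(t)$, and each fails alone at rate $1-\gamma(t)$.
- A single survivor fails at rate $1$.

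In every reachable state, each survivor has total failure rate $1$. All three lifetimes are therefore unit exponential. Components $1$ and $3$ never fail together, so their lifetimes are independent.

Let $S(t)$ be the probability that $1$ and $2$ are both alive at time $t$. All three are alive with probability $e^{-2t}$. The density of a joint failure of $1$ and $2$ is thus
$$
j(t)=\tfrac12e^{-2t}+\gamma(t)\{S(t)-e^{-2t}\},
$$
and $S'=-2S+j$ with $S(0)=1$. Substitution shows that the unique solution is $S(t)=e^{-2t+\Lambda(t)}$, with $j=\lambda S$.

The law $Q$ of the pair $(1,2)$ can now be described. Its first failure is joint with density $\lambda S$, and affects only a specified component with density $(1-\lambda)S$. Any survivor then lives for an independent unit exponential time. By symmetry, the pair $(2,3)$ also has law $Q$.

The law $P_\rho$ has the same description with $\lambda\equiv\rho$, so the two sets of rates differ only before time $\tau$. With $\beta=3/2+\delta$,
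$$
\int\Big(\frac{dQ}{dP_\rho}\Big)^2dP_\rho=\Big(\frac1{4\rho}+\frac1{2(1-\rho)}\Big)\int_0^\tau e^{-\beta t}\,dt+e^{-\beta\tau}.
$$
The bracket equals $\beta+\delta^2\{1/\rho+2/(1-\rho)\}$, which is at most $\beta+10\delta^2$. The whole expression is therefore at most $1+10\delta^2\tau=1+0.64/n$.

Since $e^{0.32}<3/2$, inequality (2) shows that on $n$ independent copies of our triple,
$$
\mathbb E\hat D(1,2)\le\tfrac12-\delta+\tfrac32\varepsilon,\qquad \mathbb E\hat D(2,3)\le\tfrac12-\delta+\tfrac32\varepsilon,\qquad\mathbb E\hat D(1,3)\ge1-\varepsilon.
$$
Here locality ensures that each mean depends only on the law of the corresponding pair. The triangle inequality gives $2\delta\le4\varepsilon$, that is, $\varepsilon\ge n^{-1/3}/10$. ∎
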